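# Compressed LANS at Any Compression Level: Convergence Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression lowers the cost of distributed training, but its effect on layer-wise adaptive methods is poorly understood. The known guarantee for compressed LANS (CLAN) needs bounded gradients, a batch size proportional to the number of iterations $T$, and compressors that become lossless as $T$ grows. In this paper, we remove all three requirements without changing the algorithm. With $n$ workers, batch size one and a fixed stability constant $\epsilon>0$, CLAN with two-way error feedback reaches an expected gradient norm of $\mathcal O((nT)^{-1/4})$. This bound is dimension-free and needs no similarity between the workers' gradients. We also determine the worst-case rate of optimally tuned CLAN for every $\epsilon\ge0$, up to factors depending only on the dimension and the compression level. At a fixed batch size, this rate moves from $T^{-1/4}$ to $T^{-1/8}$ as $\epsilon$ decreases to zero.

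## 1 Introduction

Large models are usually trained on many machines, and exchanging gradients can cost more than computing them. Compression reduces this traffic, while layer-wise adaptive optimizers such as LAMB [22] and LANS [24] make large batches usable. Zhong, Xie, Zheng and Lin [25] combined the two in CLAN and pretrained BERT with only 0.1% of the gradient entries transmitted.

Their convergence theorem does not reach this regime. It gives $\mathbb E\|\nabla F\|^2=\mathcal O(T^{-1/2})$ when the stochastic gradients are bounded, the total batch size is $T$, and the relative squared compression error is $\mathcal O(1/T)$. For top-$k$ compression in dimension $d$, the last condition forces $k=d$ once $(\sqrt T-1)^2>d$.

Later analyses allow a fixed compression level for other adaptive methods [3, 16, 21], but they retain bounded gradients. They also do not treat the normalization that LANS applies after preconditioning. This normalization couples the coordinates of a layer, so compression noise in the second moment can change how a step is shared among them.

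This leads to our question: *how fast does CLAN converge when the compression level and the batch size are fixed?* We make three contributions.

1. We prove a general bound in which momentum suppresses both sampling and compression errors (Theorem 1). It covers all three aggregation schemes of [25], every compression level, every batch size and every $\epsilon\ge0$, without bounded gradients. At the batch size used in [25], it lowers the number of samples needed for $\mathbb E\|\nabla F\|\le\gamma$ from $\mathcal O(\gamma^{-8})$ to $\mathcal O(\gamma^{-4})$.
2. We prove a dimension-free $\mathcal O((nT)^{-1/4})$ rate for two-way error feedback, assuming neither bounded gradients nor bounded dissimilarity (Theorem 2). We know of no earlier guarantee of this kind for a compressed method with an Adam-type second moment.
3. We prove a lower bound for every constant choice of learning rate and momentum parameters (Theorem 3). It matches our upper bound jointly in $T$, $n$, $\epsilon$, batch size, noise and heterogeneity, with no logarithmic gap.

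## 2 Related Work

### 2.1 Adaptive Gradient Methods

The original analysis of LAMB [22] uses bounded gradients and a batch size proportional to $T$. Fed-LAMB [11] brings layer-wise normalization to federated learning without compression. Cutkosky and Mehta [5] showed that momentum removes the need for large batches in normalized SGD, and our descent argument starts from theirs. Related arguments apply to sign-like forms of Adam [4, 17]. In high dimension, every algorithm needs $\Omega(L\Delta\sigma^2\gamma^{-4})$ stochastic gradients to reach $\mathbb E\|\nabla F\|\le\gamma$ [1], in the notation of Section 3.3.

### 2.2 Gradient Compression

Error feedback originates in [20]. It was analyzed for non-convex problems in [12] and for two-way compression in [23]. Table 1 lists the closest results for adaptive methods. The 1-bit LAMB method [15] differs from these in that it freezes the second moment after an uncompressed warm-up.

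**Table 1.** Bounds on the expected gradient norm at fixed $\epsilon>0$. The earlier papers bound its square, which is a stronger criterion. We convert their bounds by Jensen's inequality.

| Method | Compression | Bounded gradients | Batch per worker | Rate |
|---|---|---|---|---|
| CLAN [25] | two-way, error $\mathcal O(1/T)$ | required | $T/n$ | $T^{-1/4}$ |
| CD-Adam [21] | two-way | required | grows with accuracy | $T^{-1/4}$ |
| Efficient-Adam [3] | two-way | required | 1 | $T^{-1/4}$ |
| Comp-AMS [16] | uplink | required | 1 | $(nT)^{-1/4}$ |
| CLAN, Theorem 2 | two-way | not required | 1 | $(nT)^{-1/4}$ |
| CLAN, Corollary 3, identical workers | two-way | not required | $T/n$ | $T^{-1/2}$ |

Without an Adam-type preconditioner, bounded gradients and bounded dissimilarity can both be avoided by the EF21 mechanism with momentum [8], including its normalized and Muon versions [9, 13]. See [18] for recent layer-wise variants and [10] for algorithm-independent lower bounds. EF21 transmits different messages from CLAN, whereas we keep classical error feedback.

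Our treatment of the residuals by summation by parts is the noise-shaping principle of sigma-delta quantization [6]. The lower bound uses rare large gradients, as in [12, 19], and interpolation of a prescribed trajectory, as in [7].

## 3 Compressed LANS with Arbitrary Compressors

We minimize $F=\frac1n\sum_{i=1}^nF_i$ over $\mathbb R^d$. At iteration $t$, worker $i$ computes a stochastic gradient $g_{t,i}$, and all workers receive an aggregate $p_t$. All vector norms are Euclidean unless marked otherwise.

### 3.1 Gradient Aggregation

We consider the three schemes of [25]. Full precision uses $p_t=\frac1n\sum_ig_{t,i}$. Unbiased compression uses $p_t=\mathcal C(\frac1n\sum_i\mathcal C(g_{t,i}))$. Error feedback starts from $e_{1,i}=\tilde e_1=0$ and uses

$$
\begin{aligned}
e_{t+1,i}&=g_{t,i}+e_{t,i}-\mathcal C(g_{t,i}+e_{t,i}),\\
y_t&=\tilde e_t+\frac1n\sum_i\mathcal C(g_{t,i}+e_{t,i}),\qquad p_t=\mathcal C(y_t),\qquad \tilde e_{t+1}=y_t-p_t .
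\end{aligned}\tag{1}
$$

### 3.2 The CLAN Update

The coordinates are split into $B$ blocks, indexed by $b$. Let $\beta_1,\beta_2\in(0,1)$, $\epsilon\ge0$ and $m_0=v_0=0$. CLAN forms the Adam moments [14] and two coordinate-wise ratios:

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)p_t,&\tilde m_t&=\frac{m_t}{1-\beta_1^t},&r_t&=\frac{\tilde m_t}{\sqrt{\tilde v_t}+\epsilon},\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)p_t^2,&\tilde v_t&=\frac{v_t}{1-\beta_2^t},&c_t&=\frac{p_t}{\sqrt{\tilde v_t}+\epsilon}.
\end{aligned}
$$

It then updates each block by

$$
u_{t,b}=\beta_1\frac{r_{t,b}}{\|r_{t,b}\|}+(1-\beta_1)\frac{c_{t,b}}{\|c_{t,b}\|},\qquad x_{t+1,b}=x_{t,b}-\eta\,\phi(\|x_{t,b}\|)\,u_{t,b}.\tag{2}
$$

We use the convention $0/0=0$. As in the analysis of [25], there is no weight decay, $\eta$ is constant, and the output is $x_o$ with $o$ uniform on $\{1,\dots,T\}$.

### 3.3 Convergence Analysis

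The compressor classes are those of [25]. Separate calls use independent randomness, and the norm inequalities hold almost surely.

**Definition 1.** An $\omega$-compressor satisfies $\mathbb E\,\mathcal C(z)=z$ and $\|\mathcal C(z)-z\|^2\le\omega\|z\|^2$, where $\omega\ge0$.

**Definition 2.** A $\delta$-approximate compressor satisfies $\|\mathcal C(z)-z\|^2\le(1-\delta)\|z\|^2$, where $\delta\in(0,1]$.

#### 3.3.1 Assumptions

Let $\mathbb E_t$ denote expectation given the history before iteration $t$.

**Assumption 1** (Smoothness). $\nabla F$ is $L$-Lipschitz and $F(x_1)-\inf F\le\Delta$, with $L,\Delta>0$.

**Assumption 2** (Bounded variance). Given the history, the $g_{t,i}$ are independent, with $\mathbb E_tg_{t,i}=\nabla F_i(x_t)$ and $\mathbb E_t\|g_{t,i}-\nabla F_i(x_t)\|^2\le\sigma^2/s$. Here $\sigma>0$, and $s$ is the batch size per worker.

**Assumption 3** (Scaling function). $0<\phi_l\le\phi\le\phi_u$.

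These three assumptions hold throughout. For heterogeneous data, we use one of the following.

**Assumption 4** (Bounded dissimilarity). $\frac1n\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 5** (Smooth local losses). Each $\nabla F_i$ is $L$-Lipschitz, and $F(x_1)-\frac1n\sum_i\inf F_i\le\hat\Delta$ for some finite $\hat\Delta\ge\Delta$.

The setting of [25] corresponds to $\zeta=0$, with $L=\max_jL_j$ and $\sigma^2=\sum_j\sigma_j^2$ in terms of their coordinate-wise constants.

#### 3.3.2 Main Results

The symbol $\lesssim$ hides absolute constants only. We write

$$
G_t=\|\nabla F(x_t)\|,\quad \alpha=1-\beta_1,\quad \bar\eta=\sqrt B\,\phi_u\eta,\quad \theta=\sqrt B\,\frac{\phi_u}{\phi_l},\quad D=\frac{L\Delta}T .
$$

We first treat a general estimator and then specialize to the three schemes. The analysis in [25] pays for the whole error $p_t-\nabla F(x_t)$ at each step. We instead split this error into a martingale part and a telescoping part.

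**Definition 3.** Let $S,V>0$, $a\ge0$ and $H\ge1$. The estimator is $(S,V,a,H)$-*regular* if

$$p_t=\nabla F(x_t)+\xi_t+E_t-E_{t+1},\qquad E_1=0,$$

where the $\xi_t$ are martingale differences with $\mathbb E_t\|\xi_t\|^2\le(S+aG_t)^2$, and

$$\max\{\|p_t\|,\|E_{t+1}\|\}\le H\sum_{j=0}^{t-1}\pi_j\,(G_{t-j}+Z_{t-j}).\tag{3}$$

Here $Z_t\ge0$, $\mathbb E_tZ_t^2\le V^2$, and $\pi$ is a fixed probability distribution on $\{0,1,\dots\}$ with mean at most $H$.

**Theorem 1.** *Let $p_t$ be $(S,V,a,H)$-regular, and let $\beta_2\ge\beta_1$ and $\epsilon\ge0$. Set*

$$K=\sqrt{\frac{d\,\alpha}{1-\beta_2}},\qquad \Lambda=HK,\qquad H'=H+\theta\Lambda a^2 .$$

*There is an absolute constant $\kappa_0>0$ such that, if $\alpha\le\alpha_0:=\kappa_0/(\theta\Lambda H')$, then for all $\eta>0$ and $T\ge1$,*

$$\mathbb E\|\nabla F(x_o)\|\lesssim\rho\left(\Lambda+\sqrt{\frac{HV}{\max\{\epsilon,\rho/K\}}}\right),\tag{4}$$

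*where*

$$\rho=\theta\left[\frac{\Delta}{\bar\eta T}+\frac{L\bar\eta}{1-\beta_2}+S\sqrt\alpha+H'V\alpha+\frac{S+(a+H)\sqrt{L\Delta}}{\sqrt T}+\frac{HV\log(eT)}T\right].$$

*In particular, suppose $T\ge(S+HV)^2/(L\Delta)$. Take $\beta_2=\beta_1$, so that $K=\sqrt d$, and take*

$$\alpha=\min\Big\{\alpha_0,\ \frac{\sqrt D}S,\ \Big(\frac{\sqrt D}{H'V}\Big)^{2/3}\Big\},\qquad \bar\eta=\sqrt{\frac{\alpha\Delta}{LT}} .$$

*Then (4) holds with $\rho$ replaced by*

$$\rho_T=\theta\left[(DS^2)^{1/4}+(DH'V)^{1/3}+(\theta\Lambda H'D)^{1/2}\right].$$

The next three corollaries supply the constants.

**Corollary 1.** *For full precision, that is, for LANS, Theorem 1 holds with $S=V=\sigma/\sqrt{ns}$, $a=0$ and $H=1$.*

**Corollary 2.** *Under Assumption 4, for unbiased compression with any $\omega\ge0$, Theorem 1 holds with*

$$V^2=\frac{\sigma^2}s+\zeta^2,\quad S^2=\frac{1+\omega}n\Big(\frac{\sigma^2}s+\omega V^2\Big),\quad a^2=\omega+\frac{\omega(1+\omega)}n,\quad H=(1+\sqrt\omega)^2 .$$

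**Corollary 3.** *Under Assumption 4, for error feedback with any $\delta\in(0,1]$, Theorem 1 holds with*

$$V^2=\frac{\sigma^2}s+\zeta^2,\qquad S^2=\frac{\sigma^2}{ns},\qquad a=0,\qquad H=\frac{16}{\delta^2}.$$

For all three schemes, at any fixed compression level, we obtain the following rates as $T\to\infty$.

- With fixed $s$ and fixed $\epsilon>0$, the rate is $\mathcal O((nT)^{-1/4})$.
- With fixed $s$, the rate is $\mathcal O((nT)^{-1/8})$ uniformly in $\epsilon\ge0$.
- With $\zeta=0$, fixed $n$ and $s=T/n$, as in [25], the rate is $\mathcal O(T^{-1/2})$ uniformly in $\epsilon\ge0$.

If gradients are also bounded, the last statement gives $\mathbb E\|\nabla F(x_o)\|^2=\mathcal O(T^{-1/2})$. This recovers the rate of [25] in its own criterion, with no restriction on $\omega$ or $\delta$. Unlike [25], we require $\beta_1$ to be sufficiently close to one.

For positive $\epsilon$, we can also remove the dimension and Assumption 4, and keep $\beta_2$ fixed.

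**Theorem 2.** *Consider error feedback with $\delta$-approximate compressors under Assumption 5. Let $H=16/\delta^2$, $S=\sigma/\sqrt{ns}$, $\hat V=\sigma/\sqrt s+\sqrt{L\hat\Delta}$ and $T\ge(H\hat V)^2/(L\Delta)$. Take*

$$\alpha=\min\Big\{\frac{\sqrt D}S,\ \Big(\frac{\sqrt D}{H\hat V}\Big)^{2/3}\Big\},\qquad\bar\eta=\sqrt{\frac{\alpha\Delta}{LT}} .$$

*Then, for every $\beta_2\in(0,\beta_1]$ and $\epsilon>0$,*

$$\mathbb E\|\nabla F(x_o)\|\lesssim\theta\left[\Big(\frac{L\Delta\sigma^2}{nsT}\Big)^{1/4}+\Big(\frac{L\Delta\hat V}{\delta^2T}\Big)^{1/3}\right]\sqrt{1+\frac{\hat V}{\delta^2\epsilon}} .$$

*If the entries of $p_t$ always have equal magnitude within each block, the last factor can be dropped, and the bound holds for all $\beta_2\in(0,1)$ and $\epsilon\ge0$.*

The final case includes a server that uses the block-wise scaled sign compressor [23] with $\operatorname{sign}(0)=1$. In that case, and also whenever $\epsilon\ge\hat V/\delta^2$, the leading term does not depend on the compressor. It matches the lower bound of [1] up to a factor $\mathcal O(\theta)$.

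## 4 A Matching Lower Bound

The dependence of (4) on $\epsilon$ cannot be removed by tuning the other parameters.

**Theorem 3.** *For each $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. Let $d\ge6$ and $\phi\equiv1$, and let the blocks have sizes $1,1,2,d-4$. Take $S,V$ from Corollary 3, with $\zeta=0$ if $n=1$, and define*

$$\rho_*=D^{1/2}+(DV)^{1/3}+(DS^2)^{1/4},\qquad\gamma_*=\rho_*\left(1+\sqrt{\frac V{\max\{\epsilon,\rho_*/\sqrt d\}}}\right).$$

*Suppose $T$ is large enough that $\sqrt d\,\rho_*(V+\rho_*)\le L\Delta$. For every $\eta>0$, $\beta_1,\beta_2\in(0,1)$ and $\epsilon\ge0$, there are a problem satisfying Assumptions 1–4 and a deterministic $\delta$-approximate compressor for which CLAN with error feedback has*

$$\mathbb E\|\nabla F(x_o)\|\ge c(\delta)\,\gamma_* .$$

In this setting, when also $T\ge(S+HV)^2/(L\Delta)$, Theorem 3 and Corollary 3 give

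$$
\inf_{\eta,\beta_1,\beta_2}\ \sup_{\text{problem},\,\mathcal C}\ \mathbb E\|\nabla F(x_o)\|=\Theta_{d,\delta}\left(\rho_*\sqrt{1+\frac V{\epsilon+\rho_*}}\right).
$$

There are three regimes when $\rho_*\le V$. The rate is $\rho_*$ for $\epsilon\ge V$. It is $\rho_*\sqrt{V/\epsilon}$ for $\rho_*\le\epsilon\le V$. For $\epsilon\le\rho_*$ it is $\sqrt{V\rho_*}$, which has order $T^{-1/8}$ at a fixed batch size.

In the hard instances, the compressor inflates the second moment of a coordinate with a large gradient. Normalization then assigns most of the step to the other coordinates of its block. If the learning rate is raised to compensate, noise or momentum lag makes another block move uphill, which cancels the progress.

## 5 Conclusion

We have shown that CLAN converges at any fixed compression level and batch size, with linear speedup and without bounded gradients. For error feedback, we have also determined how its worst-case rate depends on the stability constant. The lower bound concerns constant parameters, the uniformly sampled iterate and a worst-case compressor. It does not settle the rate for top-$k$ or for uncompressed LANS, and we do not claim that the dependence on $\delta$ is optimal.

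## A Proof

### A.1 Convergence Analysis

Set $h=L\bar\eta$ and $\mathrm{err}_t=\|\tilde m_t-\nabla F(x_t)\|$. For a sequence $X_t$, write $\langle X\rangle=\frac1T\sum_{t\le T}\mathbb EX_t$. Every step has length at most $\bar\eta$, so

$$\|\nabla F(x_t)-\nabla F(x_k)\|\le h|t-k|,\qquad G_t\le\sqrt{2L\Delta}+ht.\tag{5}$$

We have $\tilde m_t=\sum_{k\le t}w_{t,k}p_k$, where $w_{t,k}=\alpha_t\beta_1^{t-k}$ and $\alpha_t=\alpha/(1-\beta_1^t)$ for $t\ge1$. These weights form a truncated geometric distribution. Comparing with the untruncated distribution gives

$$\sum_kw_{t,k}(t-k)\le\frac{\beta_1}\alpha,\qquad\sum_kw_{t,k}(t-k)^2\le\min\Big\{t^2,\frac2{\alpha^2}\Big\}.\tag{6}$$

The weights $w'_{t,k}$ defining $\tilde v_t$ satisfy the corresponding bounds for $\beta_2$. Also,

$$0\le\alpha_t-\alpha=\frac\alpha{\beta_1^{-t}-1}\le\frac{\alpha}{e^{\alpha t}-1}\le\min\Big\{\frac1t,\frac2{\alpha t^2}\Big\}.\tag{7}$$

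In Lemmas 1 and 2, we allow $G_t$ in (3) to be replaced by any process $U_t\ge0$ with $|U_{t+1}-U_t|\le h$. With $\bar Z_k=\sum_{j<k}\pi_jZ_{k-j}$, this gives, for $k\le t$,

$$\max\{\|p_k\|,\|E_{k+1}\|\}\le H\big(U_t+h(t-k)+h\min\{H,t\}+\bar Z_k\big).\tag{8}$$

**Lemma 1** (First moment). *Suppose $H\alpha\le1$, and let $M_t=\sum_kw_{t,k}\xi_k$. There is $Y_t\ge0$ with $\mathbb EY_t^2\le V^2$ such that*

$$\mathrm{err}_t\le\|M_t\|+2\alpha_tH(U_t+Y_t)+6h/\alpha .$$

*Proof.* Since $E_1=0$ and $w_{t,k}-w_{t,k-1}=\alpha w_{t,k}$, summation by parts gives

$$\tilde m_t-\nabla F(x_t)=M_t+\sum_kw_{t,k}\big(\nabla F(x_k)-\nabla F(x_t)\big)+\alpha\sum_kw_{t,k}E_k-\alpha_tE_{t+1}.$$

The second term has norm at most $h/\alpha$. Put $Y_t=\frac12(\bar Z_t+\sum_kw_{t,k}\bar Z_{k-1})$, with $\bar Z_0=0$. Jensen's inequality gives $\mathbb EY_t^2\le V^2$. By (6) and (8), the last two terms have total norm at most

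$$2\alpha_tH\big(U_t+Y_t+h\min\{H,t\}\big)+Hh .$$

To finish, use $\alpha_t\min\{H,t\}\le\alpha H+1\le2$ and $H\le1/\alpha$. ∎

The second moment is unbounded and correlated with the gradient. The next lemma shows that its large values carry only a fixed fraction of $\mathbb EG_t$.

**Lemma 2** (Second moment). *Let $\bar v_t=\max_j\sqrt{(\tilde v_t)_j}$ and $\ell=h\big(H+\frac2{1-\beta_2}\big)$. There is $Y'_t\ge0$ such that*

$$\bar v_t\le H(U_t+\ell+Y'_t),\qquad\mathbb E\big[G_t\mathbf 1\{Y'_t>2V\}\big]\le\tfrac14\mathbb EG_t+\tfrac12\ell .$$

*Proof.* Let $(Y'_t)^2=\sum_kw'_{t,k}\bar Z_k^2$. The first bound follows from $\bar v_t^2\le\sum_kw'_{t,k}\|p_k\|^2$, (6), (8) and Minkowski's inequality.

For $k\le t$, the value $G_k$ is determined before iteration $k$. Applying (5) twice gives

$$\mathbb E[G_tZ_k^2]\le\mathbb E\big[(G_k+h(t-k))Z_k^2\big]\le V^2\big(\mathbb EG_t+2h(t-k)\big).$$

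Now $(Y'_t)^2\le\sum_k\sum_{j<k}w'_{t,k}\pi_jZ_{k-j}^2$. These weights sum to at most one, and the weighted sum of the lags $t-k+j$ is at most $\ell/h$. Hence $\mathbb E[G_t(Y'_t)^2]\le V^2(\mathbb EG_t+2\ell)$. Dividing by $4V^2$ proves the second bound. ∎

Define

$$A_{t,b}=\frac{\langle\tilde m_{t,b},r_{t,b}\rangle}{\|r_{t,b}\|}\ge0,\qquad A_t=\sum_bA_{t,b},\qquad\psi(z)=\min\{Kz,\ z^2/\epsilon\},$$

where $\psi(z)=Kz$ if $\epsilon=0$.

**Lemma 3** (Descent). *If $\alpha\le1/2$, then*

$$F(x_{t+1})\le F(x_t)-\frac{\bar\eta}{2\theta}A_t+\bar\eta(\mathrm{err}_t+\alpha G_t+h).\tag{9}$$

*If $\beta_2\ge\beta_1$, then $\|\tilde m_t\|^2\le A_t^2+\bar v_t\psi(A_t)$. For any $\beta_2$ and $\epsilon>0$, we have $\|\tilde m_t\|^2\le(1+\bar v_t/\epsilon)A_t^2$.*

*Proof.* In each block,

$$\langle\nabla_bF(x_t),u_{t,b}\rangle\ge\beta_1A_{t,b}-\|\tilde m_{t,b}-\nabla_bF(x_t)\|-\alpha\|\nabla_bF(x_t)\| .$$

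Multiply by $\eta\phi(\|x_{t,b}\|)$, sum over the blocks, and apply Cauchy–Schwarz and smoothness. This gives (9).

Coordinate-wise, $\tilde m_t=(\sqrt{\tilde v_t}+\epsilon)r_t$. Therefore $\epsilon\|r_{t,b}\|\le A_{t,b}$, and

$$\|\tilde m_{t,b}\|^2\le(\bar v_t+\epsilon)A_{t,b}\|r_{t,b}\|\le A_{t,b}^2+\bar v_tA_{t,b}\|r_{t,b}\| .$$

If $\beta_2\ge\beta_1$, then $w_{t,k}\le\frac\alpha{1-\beta_2}w'_{t,k}$. Jensen's inequality gives $\tilde m_t^2\le\frac\alpha{1-\beta_2}\tilde v_t$, so $\|r_{t,b}\|\le K$. Insert the two bounds on $\|r_{t,b}\|$ and sum over $b$. ∎

**Proof of Theorem 1.** Take $U_t=G_t$ and $\mu=\theta(a\sqrt\alpha+H\alpha)$. For $\kappa_0\le1/4$, the condition on $\alpha$ gives

$$H\alpha\le\tfrac12,\qquad a\sqrt\alpha\le1,\qquad\Lambda\mu\le2\sqrt{\kappa_0},\qquad\Lambda V\mu^2\le2\theta H'V\alpha\le2\rho.\tag{10}$$

First, we bound $M_t$ by a standard square-function argument. Fix $t$. Let $M^{(k)}$ be the partial sums of $M_t$, and let $\Sigma_k^2=\sum_{j\le k}w_{t,j}^2(S+aG_j)^2$. The sequence $\Sigma_k$ is predictable and increasing, so

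$$\mathbb E\frac{\|M^{(k)}\|^2}{\Sigma_k}\le\mathbb E\frac{\|M^{(k-1)}\|^2+\Sigma_k^2-\Sigma_{k-1}^2}{\Sigma_k}\le\mathbb E\frac{\|M^{(k-1)}\|^2}{\Sigma_{k-1}}+2\,\mathbb E[\Sigma_k-\Sigma_{k-1}].$$

Summing and applying Cauchy–Schwarz gives $\mathbb E\|M_t\|\le\sqrt2\,\mathbb E\Sigma_t$. By (6) and (7), $\alpha_t\sum_kw_{t,k}(t-k)^2\le4/\alpha$. Using $w_{t,k}\le\alpha_t$, (5) and Minkowski's inequality, we obtain

$$\mathbb E\|M_t\|\lesssim\sqrt{\alpha_t}\,(S+a\,\mathbb EG_t)+ah/\sqrt\alpha .$$

Next, (5) and (7) give

$$(\alpha_t-\alpha)G_t\le\sqrt{2L\Delta/t}+h,\qquad\sqrt{\alpha_t-\alpha}\;G_t\le\sqrt{2L\Delta/t}+h\sqrt{2/\alpha}.$$

Substituting these estimates in Lemma 1 and using (10) yields

$$\mathbb E\,\mathrm{err}_t\lesssim\frac h\alpha+S\sqrt\alpha+HV\alpha+\frac{S+(a+H)\sqrt{L\Delta}}{\sqrt t}+\frac{HV}t+\frac\mu\theta\,\mathbb EG_t .$$

Write $\Gamma=\langle G\rangle=\mathbb E\|\nabla F(x_o)\|$, which is finite by (5). Averaging over $t$ and then telescoping (9) gives

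$$\theta\langle\mathrm{err}\rangle\lesssim\rho+\mu\Gamma,\qquad\langle A\rangle\lesssim\rho+\mu\Gamma.\tag{11}$$

Second, we pass from $A_t$ to $G_t$. Let $\Psi(z)=\Lambda z+\sqrt{HV\psi(z)}$, so that the right side of (4) is $\Psi(\rho)$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(z)\ge z$. In particular, it is subadditive, and $\Psi(Cz)\le C\Psi(z)$ for $C\ge1$.

On the event $\{Y'_t\le2V,\ G_t\ge\ell,\ \mathrm{err}_t\le G_t/2\}$, Lemmas 2 and 3 give

$$\frac{G_t}2\le A_t+\sqrt{2H(G_t+V)\psi(A_t)}\le A_t+\frac{G_t}4+2\Lambda A_t+\sqrt{2HV\psi(A_t)} .$$

Thus $G_t\le12\Psi(A_t)$ on this event. Adding the contributions of the three ways it can fail,

$$\mathbb EG_t\le12\,\mathbb E\Psi(A_t)+\tfrac14\mathbb EG_t+\tfrac32\ell+2\,\mathbb E\,\mathrm{err}_t .$$

Since $\ell\le3\rho$, Jensen's inequality and (11) imply $\Gamma\le C\Psi(\rho)+C\Psi(\mu\Gamma)$. The constant $C$ is absolute and does not depend on $\kappa_0$. Choose $\kappa_0$ so that $2C\sqrt{\kappa_0}\le1/4$. Then

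$$\tfrac34\Gamma\le C\Psi(\rho)+C\sqrt{HV\psi(\mu\Gamma)} .$$

If the last term is at most $\Gamma/4$, then (4) follows. Otherwise $\Gamma^2<16C^2HV\psi(\mu\Gamma)$, which implies both

$$\Gamma\lesssim\Lambda V\mu\qquad\text{and}\qquad\epsilon\lesssim HV\mu^2\le2\rho/K .$$

The second bound gives $K\rho\lesssim\psi(\rho)$. The first bound and (10) then give $\Gamma^2\lesssim\Lambda V\rho\lesssim HV\psi(\rho)$, so (4) holds in this case too.

Finally, with the stated tuning, the first two terms in the bracket defining $\rho$ equal $\sqrt{D/\alpha}$, and the next two are no larger. Moreover $\theta\sqrt{D/\alpha}\lesssim\rho_T$. The condition on $T$ gives

$$\frac S{\sqrt T}\le(DS^2)^{1/4},\qquad\frac{HV\log(eT)}T\lesssim\frac{HV}{T^{2/3}}\le(DHV)^{1/3}.\tag{12}$$

Together with $a+H\le2\sqrt{\theta\Lambda H'}$, these show $\rho\lesssim\rho_T$. Hence $\Psi(\rho)\lesssim\Psi(\rho_T)$. ∎

**Proof of Corollary 1.** Take $E_t=0$, $\pi_0=1$, $\xi_t=p_t-\nabla F(x_t)$ and $Z_t=\|\xi_t\|$. ∎

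For the other two corollaries, set $Z_t=\frac1n\sum_i\|g_{t,i}-\nabla F(x_t)\|$. Then $\mathbb E_tZ_t^2\le V^2$, and

$$\frac1n\sum_i\|g_{t,i}\|\le G_t+Z_t,\qquad\frac1n\sum_i\mathbb E_t\|g_{t,i}\|^2\le G_t^2+V^2 .$$

**Proof of Corollary 2.** Take $E_t=0$ and $\pi_0=1$. Since $\|\mathcal C(z)\|\le(1+\sqrt\omega)\|z\|$, condition (3) holds. By independence, the server's input has conditional mean $\nabla F(x_t)$ and conditional variance at most

$$Q=\frac{\sigma^2}{ns}+\frac\omega n(G_t^2+V^2).$$

Its output is unbiased, with variance at most $Q+\omega(G_t^2+Q)=S^2+a^2G_t^2$. ∎

**Proof of Corollary 3.** By (1), the decomposition in Definition 3 holds with

$$E_t=\tilde e_t+\frac1n\sum_ie_{t,i},\qquad\xi_t=\frac1n\sum_ig_{t,i}-\nabla F(x_t).$$

We unroll the residuals as in [12, 23]. Let $\tau=\sqrt{1-\delta}$, and put

$$Q_t=\sum_{j<t}\tau^j\,\frac1n\sum_i\|g_{t-j,i}\|,\qquad Q'_t=2\sum_{j<t}\tau^jQ_{t-j}.$$

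Using $\|\mathcal C(z)\|\le2\|z\|$, induction gives

$$\frac1n\sum_i\|g_{t,i}+e_{t,i}\|\le Q_t,\quad\frac1n\sum_i\|e_{t+1,i}\|\le\tau Q_t,\quad\|y_t\|\le Q'_t,\quad\|\tilde e_{t+1}\|\le\tau Q'_t .$$

Thus $\|p_t\|$ and $\|E_{t+1}\|$ are both at most $2Q'_t$. Let $\pi_j=(1-\tau)^2(j+1)\tau^j$. Since $1-\tau\ge\delta/2$,

$$\max\{\|p_t\|,\|E_{t+1}\|\}\le\frac{16}{\delta^2}\sum_{j<t}\pi_j\,\frac1n\sum_i\|g_{t-j,i}\|.\tag{13}$$

The mean of $\pi$ is $2\tau/(1-\tau)\le H$, so (3) follows. ∎

**Proof of Theorem 2.** Define $U(x)=\big(2L(F(x)-\frac1n\sum_i\inf F_i)\big)^{1/2}$ and $U_t=U(x_t)$. Assumption 5 gives

$$\|\nabla F(x)\|\le\frac1n\sum_i\|\nabla F_i(x)\|\le U(x).$$

For every $\iota>0$, the gradient of $\sqrt{U^2+\iota}$ therefore has norm at most $L$. Hence $U$ is $L$-Lipschitz and $|U_{t+1}-U_t|\le h$. Inequality (13) does not use Assumption 4. It shows that Lemmas 1 and 2 apply to $U_t$, with $Z_t=\frac1n\sum_i\|g_{t,i}-\nabla F_i(x_t)\|$ and $V=\hat V$.

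Set

$$\rho_0=\frac\Delta{\bar\eta T}=\frac h\alpha=\max\{(DS^2)^{1/4},(DH\hat V)^{1/3}\},\qquad X=\rho_0+h+\frac1T\sum_t(\mathrm{err}_t+\alpha G_t).$$

Since $\hat V^2\ge L\Delta$, we have $T\ge H^2$ and $D\le\hat V^2/T$. It follows that $H\alpha\le(H/T)^{1/3}\le1/2$ and $\rho_0\le\hat V$. Telescoping (9) gives, on every sample path,

$$\frac1T\sum_tA_t\le2\theta X,\qquad\max_{t\le T}U_t^2\le2L\hat\Delta+2L\bar\eta TX\le\frac{4\hat V^2X}{\rho_0}.\tag{14}$$

We have $\mathbb E\|M_t\|^2\le\alpha_tS^2$. By (7) and (12), the time averages of $S\sqrt{\alpha_t}$ and $H\hat V\alpha_t$ are $\mathcal O(\rho_0)$. Lemma 1, Minkowski's inequality and (14) now imply

$$(\mathbb EX^2)^{1/2}\lesssim\rho_0+\sqrt{\rho_0\,\mathbb EX}.$$

The left side is finite because $U_t\le U_1+ht$. Therefore $(\mathbb EX^2)^{1/2}\lesssim\rho_0$.

Since $\beta_2\le\beta_1$, we have $\ell\le3\rho_0\le3\hat V$. On $\{Y'_t\le2\hat V\}$, Lemma 2 and (14) give $\bar v_t\le7H\hat V\sqrt{X/\rho_0}$. Lemma 3 gives $G_t\le\mathrm{err}_t+A_t\sqrt{1+\bar v_t/\epsilon}$. Using Lemma 2 on the complementary event, we conclude that

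$$\tfrac34\langle G\rangle\le\frac\ell2+\langle\mathrm{err}\rangle+2\sqrt7\,\theta\sqrt{1+H\hat V/\epsilon}\;\frac{\mathbb EX^{5/4}}{\rho_0^{1/4}}\lesssim\theta\rho_0\sqrt{1+H\hat V/\epsilon}.$$

For the last assertion, $\tilde v_t$ is constant within each block, so $A_{t,b}=\|\tilde m_{t,b}\|$. Then $G_t\le A_t+\mathrm{err}_t$, and (14) gives $\langle G\rangle\lesssim\theta\rho_0$. Neither (14) nor the bound on $X$ used $\beta_2$ or $\epsilon$. ∎

### A.2 Lower Bound

We first prescribe gradients and residuals, and then build a problem that produces them. The following interpolation lemma is of the type used in [7], and its proof uses the convex-envelope construction of [2].

**Lemma 4** (Interpolation). *Suppose that finitely many triples $(x_j,g_j,f_j)$ satisfy, for all $i,j$,*

$$\|g_i-g_j\|\le\tfrac L8\|x_i-x_j\|,\qquad|f_i-f_j-\langle g_j,x_i-x_j\rangle|\le\tfrac L8\|x_i-x_j\|^2 .$$

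*Then there is $F$ with $L$-Lipschitz gradient such that $F(x_j)=f_j$, $\nabla F(x_j)=g_j$ and $F\ge\min_j\big(f_j-\|g_j\|^2/(2L)\big)$.*

*Proof.* Let $Q_j^\pm(x)=f_j+\langle g_j,x-x_j\rangle\pm\frac L2\|x-x_j\|^2$. With $z=\|x-x_i\|+\|x-x_j\|$, the hypotheses give

$$Q_i^+(x)-Q_j^-(x)\ge-\tfrac L8z^2-\tfrac L8z^2+\tfrac L4z^2=0.$$

Let $\Phi$ be the convex envelope of $\Phi_0=\min_iQ_i^++\frac L2\|\cdot\|^2$, and set $F=\Phi-\frac L2\|\cdot\|^2$. Each $Q_j^-+\frac L2\|\cdot\|^2$ is an affine minorant of $\Phi_0$. Hence $Q_j^-\le F\le Q_j^+$, which proves interpolation. The function $\min_j\inf Q_j^++\frac L2\|\cdot\|^2$ is also a convex minorant, which proves the lower bound on $F$.

The function $\Phi_0-L\|\cdot\|^2$ is concave, so $\Phi_0(x+y)+\Phi_0(x-y)-2\Phi_0(x)\le2L\|y\|^2$. The envelope inherits this inequality, by shifting every point of a convex combination by $\pm y$. Since $\Phi$ is convex,

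$$|F(x+y)+F(x-y)-2F(x)|\le L\|y\|^2 .$$

For a continuous function, this is equivalent to having an $L$-Lipschitz gradient. ∎

Let $W=\sqrt{1-\delta}\,V/8$. Block 1 will keep the workers' messages large, and block 2 will record time. We call blocks 3 and 4 *active*.

A *plan* specifies the following on the active coordinates:

- deterministic gradients $g_1,\dots,g_T$;
- deterministic residuals $e_1,\dots,e_{T+1}$, with $e_1=0$ and $\|e_t\|\le2W$;
- independent, finitely valued, centered noises $\xi_{t,i}$ with $\mathbb E\|\xi_{t,i}\|^2\le\sigma^2/(2s)$, which vanish in every coordinate where some $e_t$ is nonzero.

Let $u_t$ be the directions (2) computed from $p_t=g_t+\frac1n\sum_i\xi_{t,i}+e_t-e_{t+1}$. They do not depend on the iterates. Define the *work* $\mathcal W_t=\sum_{k\le t}\langle g_k,u_k\rangle$, which is a sum of separate contributions from the two active blocks. A plan is *admissible* if:

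- **(a)** $\|g_t\|^2\le L\Delta/4$ for all $t$;
- **(b)** either $g_t$ is constant, or there is no noise and $\|g_{t+1}-g_t\|\le L\eta/64$;
- **(c)** on an event $\Omega$ of probability at least $1/2$, we have $\eta\mathcal W_t\le\Delta/2+L\eta^2t/16$ for all $t\le T$.

**Lemma 5** (Realization). *For every admissible plan, there are a problem and a compressor as in Theorem 3 with $\mathbb E\|\nabla F(x_o)\|\ge\frac1{2T}\sum_t\|g_t\|$.*

*Proof.* First, we construct $F$. Choose distinct positive numbers $\iota_1,\dots,\iota_T$, all at most $\min\{L\eta/64,\sqrt{L\Delta}/2,\Delta/(4\eta T)\}$. On blocks 2–4, set $\hat g_t=(\iota_t,g_t)$, $\hat u_t=(1,u_t)$ and

$$\hat x_t=-\eta\sum_{k<t}\hat u_k,\qquad f_t=-\eta\sum_{k<t}\langle\hat g_k,\hat u_k\rangle+\frac{L\eta^2(t-1)}{16}.$$

Collect the triples $(\hat x_t,\hat g_t,f_t)$ over all $t\le T$ and all outcomes in $\Omega$. Consider two triples with times $t,t'$, and let $j=|t-t'|$. Block 2 ensures that their points are at least $\eta j$ apart. Their gradients differ by at most $L\eta j/32$. Along one trajectory, $\|\hat u_k\|\le2$ gives

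$$|f_t-f_{t'}-\langle\hat g_{t'},\hat x_t-\hat x_{t'}\rangle|\le j\cdot\frac{L\eta j}{32}\cdot2\eta+\frac{L\eta^2j}{16}\le\frac{L\eta^2j^2}8 .$$

Distinct trajectories occur only when $g_t$ is constant. In that case the active coordinates contribute exactly zero to the left side, so the same bound holds across trajectories.

Lemma 4 now provides $F$, which we extend to be independent of block 1. We have $f_1=0$, $f_t\ge-3\Delta/4$ and $\|\hat g_t\|^2/(2L)\le\Delta/4$. Thus Assumption 1 holds at $x_1=0$.

Second, we construct the workers. Let $F_i(x)=F(x)+z_ix^{(1)}$, where $x^{(1)}$ is the coordinate in block 1. Worker $i$ adds the noise $\xi_{t,i}$ to the active coordinates of its gradient.

- If $\sigma^2/s\ge\zeta^2$, take $z_i=0$ and add independent symmetric noise $\pm\sigma/\sqrt{2s}$ in block 1.
- Otherwise $n\ge2$. Choose the $z_i$ in pairs $(\zeta,-\zeta)$, with one triple $(\zeta,-\zeta/2,-\zeta/2)$ if $n$ is odd.

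Assumptions 2 and 4 hold, and every stochastic gradient has magnitude at least $V/4$ in block 1.

Third, we construct the compressor, padding $e_t$ with zeros in blocks 1 and 2. Set $\mathcal C(z)=z-e_{t+1}$ whenever all of the following hold:

- block 2 of $z$ equals $\iota_t$;
- block 1 of $z$ has magnitude at least $V/4$;
- $z$ agrees with $g_t+e_t$ on the support of $e_{t+1}$.

Set $\mathcal C(z)=z$ otherwise. This map is well defined because the $\iota_t$ are distinct. It is $\delta$-approximate because $2W=\sqrt{1-\delta}\,V/4$.

Finally, we check by induction that CLAN follows the plan on $\Omega$. Suppose that at time $t$ the iterate agrees with $\hat x_t$ on blocks 2–4, every worker has residual $e_t$, and $\tilde e_t=0$. Each worker's input meets the three conditions, so its next residual is $e_{t+1}$. The server's input fails the third condition unless $e_{t+1}=0$, so it is left unchanged in either case. Hence $p_t$ is as planned. Block 2 has received only positive values, so its direction is $1$. This completes the induction, and $\|\nabla F(x_t)\|\ge\|g_t\|$ on $\Omega$. ∎

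For the remaining constructions, fix $N=1024$ and $\nu=1/250$. Let $\kappa\in(0,1)$ be a sufficiently small constant depending only on $\delta$, and set

$$\lambda=\kappa\rho_*,\qquad d'=d-5,\qquad R=\frac{\lambda/4}{\lambda/(4\sqrt{d'})+\epsilon},\qquad\gamma=\max\{\lambda/4,\ \nu\sqrt{\lambda WR}\}.$$

We have $\frac\kappa8\min\{\sqrt d,\rho_*/\epsilon\}\le R\le\sqrt d$. Together with the hypothesis on $T$, this gives

$$\gamma\gtrsim\kappa(1-\delta)^{1/4}\gamma_*,\qquad\gamma^2\le\kappa L\Delta.\tag{15}$$

A *dither of size $W'$* in a coordinate is the residual that equals $W'$ at even times and $0$ at odd times. It adds $(-1)^tW'$ to $p_t$, and therefore adds

$$W'\,\frac{(-1)^t-\beta_1^t}{1+\beta_1}\tag{16}$$

to $m_t/\alpha$. All quantities not specified below are zero.

**Lemma 6** (Slow descent). *If $\alpha W\le2N\gamma$, then block 4 has a noiseless plan with constant gradient, $\gamma\le\|g_t\|\le2\gamma$, $\|e_t\|\le W$ and $\mathcal W_t\le\lambda t/2$.*

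*Proof.* Give the first coordinate gradient $\gamma$, and give each of the other $d'$ coordinates gradient $\lambda/(4\sqrt{d'})$. The latter coordinates contribute at most $\lambda/4$ to $\langle g_t,u_t\rangle$. They also ensure $\|r_{t,4}\|,\|c_{t,4}\|\ge R$.

If $\gamma\le W/2$, add a dither of size $W$ to the first coordinate. In that coordinate $\sqrt{\tilde v_t}\ge W/2$, and (16) gives $\tilde m_t\le\gamma+\alpha W$. Thus $r_t\le2\gamma/W+2\alpha$ and $c_t\le3$ there. If $\gamma>W/2$, use no dither, so that $r_t=c_t\le1<2\gamma/W$ there. In both cases,

$$\langle g_t,u_t\rangle\le\frac\lambda4+\gamma\min\Big\{1,\frac{2\gamma/W+5\alpha}R\Big\}\le\frac\lambda4+\min\Big\{\gamma,\frac{(2+10N)\gamma^2}{WR}\Big\}\le\frac\lambda2 .$$

The last step uses the definition of $\gamma$ and $(2+10N)\nu^2\le1/4$. ∎

**Lemma 7** (Ascent from spikes). *Let $y>0$, and suppose $\alpha W\ge2Ny$ or $\alpha S^2\ge8Ny^2$. Then block 3 has a plan with constant gradient of norm $y$ and $\|e_t\|\le W$ such that, with probability at least $1/2$, $\mathcal W_t\le-yt/2$ for all $t\le T$.*

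*Proof.* Use one coordinate, with gradient $-y$. Put $q=\alpha/N$ and $J=2y/q$. We arrange that $p_t=y-J\chi_t$, for nonnegative integers $\chi_t$ satisfying

$$\sum_{k\le t}\chi_k\le2qt\quad\text{for all }t\le T.\tag{17}$$

If $\alpha W\ge2Ny$, take $e_{t+1}=-J(qt-\lfloor qt\rfloor)$. Then $|e_t|\le J\le W$ and $\chi_t=\lfloor qt\rfloor-\lfloor q(t-1)\rfloor$, so (17) holds.

If $\alpha S^2\ge8Ny^2$, take $\xi_{t,i}=2y-nJ\chi_{t,i}$, where the $\chi_{t,i}$ are independent Bernoulli$(q/n)$ variables. This noise is centered, with variance at most $nJ^2q\le\sigma^2/(2s)$. The sums $\chi_t=\sum_i\chi_{t,i}$ are i.i.d. with mean $q$, so their running averages form a nonnegative reverse martingale. Doob's maximal inequality gives (17) with probability at least $1/2$.

Assume (17), and let $X_t=\sum_{k\le t}\beta_1^{t-k}\chi_k$. Then $m_t/\alpha=y(1-\beta_1^t)/\alpha-JX_t$. We claim that $u_t=1$ whenever $X_t<1/(4N)$. In that case $\chi_t=0$, so $p_t>0$. If $X_t=0$, then $m_t>0$. Otherwise (17) forces $t\ge1/(2q)\ge1/\alpha$, and $m_t/\alpha>y/(2\alpha)-J/(4N)=0$. This proves the claim.

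The number of remaining times up to $t$ is at most

$$2\sqrt N\sum_{k\le t}\sqrt{X_k}\le\frac{2\sqrt N}{1-\sqrt{\beta_1}}\sum_{k\le t}\chi_k\le\frac{8t}{\sqrt N}=\frac t4 .$$

Hence $\sum_{k\le t}u_k\ge t/2$, which gives $\mathcal W_t\le-yt/2$. ∎

**Lemma 8** (Momentum lag). *Let $P\ge1/\nu$ be irrational, with $\alpha P\le\nu$. Block 3 has the following noiseless plans, each satisfying $\|g_t\|\le5\lambda$ and $\|g_{t+1}-g_t\|\le24\lambda/P$.*

1. *If $W'\le W$, $\lambda P\ge8W'/\nu^2$ and $\max\{\lambda,\epsilon\}\le\nu^4W'$, there is a plan with $\|e_t\|\le W$ and $\mathcal W_t\le\lambda P-\lambda t/2$.*
2. *For any $\epsilon$, there is a plan with zero residuals, $\mathcal W_t\le\lambda P(1+2\alpha t)$ and $\sum_{t\le T}\|g_t\|\ge\lambda(T/2-P)$.*

*Proof.* Superscripts denote the two coordinates of the block. Let $f^{(1)}(z)=\sin^2(\pi z)$ and $f^{(2)}(z)=\nu(\sin2\pi z)_+^2$, and define

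$$g_t^{(j)}=\lambda P\big[f^{(j)}(t/P)-\beta_1f^{(j)}((t-1)/P)\big].$$

Without residuals, $m_t^{(j)}/\alpha=\lambda Pf^{(j)}(t/P)$. The derivative of $f^{(1)}$ is $\pi\sin2\pi z$. The derivative of $f^{(2)}$ is bounded by $2\pi\nu$ and is $8\pi^2\nu$-Lipschitz. With $\varsigma_t=\sin(2\pi t/P)$, Taylor's theorem gives

$$|g_t^{(1)}-\pi\lambda\varsigma_t|\le11\nu\lambda,\quad|g_t^{(1)}|\le4\lambda,\quad|g_t^{(2)}|\le7\nu\lambda,\quad\|g_{t+1}-g_t\|\le\frac{24\lambda}P.\tag{18}$$

Write $z_-=\max\{-z,0\}$. The function $\pi(\sin2\pi z)_-$ is $2\pi^2$-Lipschitz and has integral one over each period. Comparing its Riemann sum with its integral gives

$$\sum_{k\le t}\pi(\varsigma_k)_-\ge t-P-10\nu t.\tag{19}$$

For part 1, add a dither of size $W'$ to the first coordinate. By (16), it changes $m_t^{(1)}/\alpha$ by at most $W'$. Let $\hat r_t=r_{t,3}/\|r_{t,3}\|$, and consider three ranges of $\varsigma_t$.

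- If $\varsigma_t\le-\nu$, then $m_t^{(2)}=0$ and $m_t^{(1)}/\alpha\ge\lambda P\nu^2/4-W'>0$. Hence $\hat r_t=(1,0)$.
- If $|\varsigma_t|<\nu$, then $\|g_t\|\le22\nu\lambda$.
- If $\varsigma_t\ge\nu$, then $|m_t^{(1)}|/\alpha\le2\lambda P$ and $m_t^{(2)}/\alpha\ge\nu^3\lambda P$. The denominator $\sqrt{\tilde v_t}+\epsilon$ is at least $W'/2$ in the first coordinate and at most $2\nu^4W'$ in the second. Hence $|\hat r_t^{(1)}|\le8\nu$.

In each range, (18) gives $\langle g_t,\hat r_t\rangle\le-\pi\lambda(\varsigma_t)_-+39\nu\lambda$. Replacing $\hat r_t$ by $u_t$ costs at most $2\alpha\|g_t\|\le10\nu\lambda$. By (19),

$$\mathcal W_t\le-\lambda(t-P-59\nu t)\le\lambda P-\lambda t/2 .$$

For part 2, keep only $g_t^{(1)}$ and use no dither. Since $P$ is irrational, $m_t^{(1)}>0$ for all $t\ge1$. Thus $\langle g_t,u_t\rangle\le g_t^{(1)}+8\alpha\lambda$. Telescoping gives $\sum_{k\le t}g_k^{(1)}\le\lambda P(1+\alpha t)$, and the bound on $\mathcal W_t$ follows because $P\ge8$. The bound on $\sum_t\|g_t\|$ follows from (18) and (19). ∎

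**Proof of Theorem 3.** By Lemma 5, it suffices to find an admissible plan whose average gradient norm is at least a $\delta$-dependent multiple of $\gamma_*$. Every plan below has $\|e_t\|\le2W$ and $\|g_t\|\le2\gamma+5\lambda\le22\gamma$. By (15), condition (a) holds for small $\kappa$, and any admissible plan with $\|g_t\|\ge\gamma$ proves the theorem.

*Case 1: $\alpha W\ge2N\gamma$.* Use Lemma 7 with $y=\gamma$. In all remaining cases, Lemma 6 is available.

*Case 2: $\lambda\le\Delta/(\eta T)+L\eta/8$.* Use Lemma 6 alone. Then $\eta\mathcal W_t\le\eta\lambda t/2\le\Delta/2+L\eta^2t/16$.

*Case 3: $\alpha W\ge2N\lambda$ or $\alpha S^2\ge8N\lambda^2$.* Combine Lemma 6 with Lemma 7 at $y=\lambda$. The gradient is constant, and with probability at least $1/2$ the total work is nonpositive at all times.

*Case 4: none of the above.* We have $\lambda>\Delta/(\eta T)+L\eta/8\ge\sqrt{D/2}$, so $D<2\kappa^2\rho_*^2$. For small $\kappa$, the term $\sqrt D$ is at most $\rho_*/3$. Therefore $\rho_*^3\le27DV$ or $\rho_*^4\le81DS^2$.

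In the first alternative, $\alpha<2N\lambda/W$ gives $\alpha\lambda^2\le54N\kappa^3DV/W$, and the bound on $D$ gives $\rho_*\le54\kappa^2V$. In the second, $\alpha<8N\lambda^2/S^2$ gives $\alpha\lambda^2\le648N\kappa^4D$, and the bound on $D$ gives $\rho_*\le13\kappa S\le13\kappa V$. In both alternatives, for a constant $C(\delta)$,

$$\alpha\lambda^2\le C(\delta)\kappa^3D,\qquad\lambda\le54\kappa^2V.\tag{20}$$

Set $P_0=2000\lambda/(L\eta)$ and $W'=\nu^5W$. Since Case 2 fails, $1/\nu<P_0<2000\lambda^2/D$. For small $\kappa$, (20) gives $\alpha P_0\le\nu/2$ and $\lambda\le\nu^4W'$. Every $P\ge P_0$ satisfies $24\lambda/P\le L\eta/64$, as condition (b) requires.

Suppose first that $\epsilon\le\nu^4W'$. Let $P_1=\max\{P_0,\,8W'/(\nu^2\lambda)\}$. Since $\alpha W<2N\lambda$ and $16N\nu^3\le\nu/2$, we have $\alpha P_1\le\nu/2$. Choose an irrational $P\in[P_1,2P_1]$, and combine Lemma 6 with part 1 of Lemma 8. Using $L\eta<8\lambda$ and $\rho_*(\rho_*+V)\le L\Delta$,

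$$\eta\mathcal W_t\le\eta\lambda P\le\frac{4000\lambda^2+128\nu^3\lambda W}L\le4000\kappa\Delta\le\frac\Delta2 .$$

The plan is admissible and has $\|g_t\|\ge\gamma$.

Suppose instead that $\epsilon>\nu^4W'$. Then $V/\epsilon$ is bounded in terms of $\delta$, so $\gamma_*\le C'(\delta)\rho_*$. Choose an irrational $P\in[P_0,2P_0]$, and use only part 2 of Lemma 8. By (20) and $\rho_*^2\le L\Delta$,

$$\eta\mathcal W_t\le\frac{4000\lambda^2}L(1+2\alpha T)\le4000\big(\kappa^2+2C(\delta)\kappa^3\big)\Delta\le\frac\Delta2 .$$

Also $P\le4000\kappa^2T\le T/4$. The plan is admissible, and its average gradient norm is at least $\lambda/4\ge\kappa\gamma_*/(4C'(\delta))$.

Every smallness requirement on $\kappa$ depends only on $\delta$, which completes the proof. ∎
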